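# The true significance level of Malinowski's F-test for the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malinowski's F-test is a standard method for choosing the number of components in chemometrics. We find its limiting distribution for an $n\times p$ data matrix of any shape, with Gaussian white noise and an arbitrary signal of rank $o(\min(n,p))$. At the customary nominal levels $\alpha$, the probability of overestimation is governed by the difference $|n-p|$ rather than by the ratio $p/n$. It tends to zero if $|n-p|\to\infty$. If $|n-p|=a$ is fixed, it tends to a positive limit of order $\alpha^{a+1}$, and an overestimate is then almost the full rank. For square matrices this limit exceeds $\alpha$. False alarms of this order are unavoidable for any method that recognizes the same signals of nearly full rank. We also find the limit of detection of the test, and a critical nominal level above which it breaks down.

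*Keywords:* Pseudorank estimation; F-test; Random matrix theory; Hard edge; Limit of detection

## 1. Introduction

Most methods for determining the number of components in a mixture compare an eigenvalue of the sample covariance matrix with the eigenvalues below it. One of the best known in chemometrics is the F-test of Malinowski [15]. It rests on his proposal that the $j$th noise eigenvalue is proportional to $(n-j+1)(p-j+1)$ [14]. The test starts from the smallest eigenvalues and stops at the first ratio that exceeds an F quantile.

The ratios are known not to have the assumed F distribution. Faber, Buydens and Kateman examined the test using simulated random matrices [11], and Faber and Kowalski changed its degrees of freedom [10]. However, we know of no theorem on the distribution of the rank that the original test reports.

The simulations of Kritchman and Nadler [13] suggest that this distribution is unusual. With two strong components and $p=1024$, the 5% F-test was always correct for $n=256$. With four times as many samples, it was correct in only 91.8% of the runs. The authors noted the deterioration, but their theoretical analysis concerns other algorithms. In addition, each row of their Table 4, which lists the outputs of the test, sums to only about 0.92.

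In this paper we ask what the true level of the F-test is, and where the missing 8% goes. The answer lies at the bottom of the spectrum. When $n$ and $p$ differ by a bounded amount, the ratios of the smallest eigenvalues remain random however large the matrix is. With positive probability the test then stops in its first few steps and reports nearly full rank. Otherwise, at the customary levels, it acts as a fixed threshold on the eigenvalues, which we compute.

Section 2 states the results, and Section 3 compares them with the simulations of [13]. Section 4 is a short discussion. The proofs are in the appendices.

## 2. Problem formulation and main results

**Notation.** We write
$$m=\min(n,p),\qquad N=\max(n,p),\qquad a=N-m .$$
A Gaussian matrix has independent real $\mathcal N(0,1)$ entries. Significance levels are numbers in $(0,1)$.

**Problem formulation.** We observe the $n\times p$ matrix
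$$\mathbf Y=\mathbf M+\sigma\mathbf Z,\qquad \operatorname{rank}\mathbf M\le K,$$
where $\mathbf Z$ is Gaussian and $\sigma$ is unknown. The signal $\mathbf M$ is arbitrary. It may be random if it is independent of $\mathbf Z$, as in the linear mixture model of [13].

Let $\ell_1\ge\dots\ge\ell_m$ be the nonzero eigenvalues of $\mathbf Y'\mathbf Y/n$. Malinowski's ratios are
$$F_k=\frac{\ell_k}{\sum_{j=k+1}^m\ell_j}\cdot\frac{\sum_{j=k+1}^m(n-j+1)(p-j+1)}{(n-k+1)(p-k+1)},\qquad 1\le k<m .$$
Let $f_d$ be the upper $\alpha$ point of the $F(1,d)$ distribution. The estimate $\hat K$ is the largest $k$ with $F_k>f_{m-k}$, or zero if there is none.

It is convenient to count from the bottom. Put $x_i=n\ell_{m+1-i}/\sigma^2$, so that $x_1\le\dots\le x_m$, and put $w_i=i(i+a)$. Then
$$R_i:=F_{m+1-i}=\frac{x_i}{w_i}\cdot\frac{w_1+\dots+w_{i-1}}{x_1+\dots+x_{i-1}} . \tag{1}$$
The test finds the first $i\ge2$ with $R_i>f_{i-1}$ and reports $\hat K=m+1-i$.

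Let $z$ be the upper $\alpha$ point of $\chi^2_1$. Then $f_d\to z$ as $d\to\infty$. Also $f_d\ge z$ by Jensen's inequality, since $t\mapsto\Pr\{\chi_1^2>t\}$ is convex.

### 2.1. Noise eigenvalues and random matrix theory

Let $\nu$ be the Marchenko–Pastur measure of total mass $m$,
$$d\nu=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,dx,\qquad x_\pm=(\sqrt N\pm\sqrt m)^2 .$$
For $0\le t\le m$ define the quantile $\gamma(t)\in[x_-,x_+]$ by $\nu[0,\gamma(t)]=t$.

For pure noise and fixed $a$, the sequence $(mx_1,mx_2,\dots)$ converges in finite-dimensional distributions as $m\to\infty$ [12,17]. The limit $0<\xi_1<\xi_2<\cdots$ is called the *hard edge process*. Each of its initial segments has a density. We write $\xi_i^{(a)}$ when the value of $a$ needs to be shown.

The F-test examines every eigenvalue, so we need a description of the whole noise spectrum in terms of relative error.

**Theorem 1.**

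*(i) For every $\varepsilon>0$ there is an integer $L$ such that, for all $n,p$ and all signals with $K\le m/L$,*
$$\Pr\Big\{\Big|\frac{x_i}{\gamma(i)}-1\Big|\le\varepsilon\ \text{ for all } 1\le i\le m-K \text{ with } i+a\ge L\Big\}\ge1-\varepsilon .$$

*(ii) If $a$ is fixed, $m\to\infty$ and $K=o(m)$, then $(mx_1,mx_2,\dots)$ converges in finite-dimensional distributions to the hard edge process, whatever the signal.*

For pure noise, local laws give much finer estimates when $p/n$ stays away from one [5] and, for complex data, when $n=p$ [7]. Theorem 1 also covers all intermediate shapes and all signal strengths.

The next lemma bounds the ratios (1) along the Marchenko–Pastur quantiles. Define
$$T(t)=\int_0^t\gamma(s)\,ds,\qquad W(t)=\int_0^t s(s+a)\,ds,\qquad z_*(y)=\frac{(1+\sqrt y)^2(3-y)}{6}.$$
On $[0,1]$ the function $z_*$ increases from $1/2$ to $4/3$.

**Lemma 1.** *For $0<t\le m$ we have $t\gamma(t)\le4T(t)$ and*
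$$\frac{\gamma(t)}{t(t+a)}\cdot\frac{W(t)}{T(t)}\le z_*(m/N),$$
*with equality in the latter at $t=m$.*

### 2.2. The limiting distribution of the F-test

Apply the test to the hard edge process, by putting $\xi_i$ in place of $x_i$ in (1). Let $J$ be the first $i\ge2$ with $R_i(\xi)>f_{i-1}$, and let $J=\infty$ if there is none. Define
$$\psi_a(\alpha)=\Pr\{J<\infty\}.$$
Let $H(t)$ be the number of sample eigenvalues $\ell_k$ larger than $t\sigma^2N/n$.

**Theorem 2.** *Fix $\alpha$, and let $m\to\infty$, $m/N\to y\in[0,1]$ and $K=o(m)$. Put $\theta=6z/(3-y)$. For fixed $\varepsilon>0$ let*
$$E=\{\hat K\le K\ \text{ and }\ H(\theta+\varepsilon)\le\hat K\le H(\theta-\varepsilon)\}.$$

*(a) If $z>z_*(y)$ and $a\to\infty$, then $\Pr(E)\to1$.*

*(b) If $a$ is fixed and $z>z_*(1)=4/3$, then $\Pr(E)\to1-\psi_a(\alpha)$, and*
$$\Pr\{\hat K=m+1-i\}\to\Pr\{J=i\}\qquad\text{for every } i\ge2 .$$

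*(c) If $z<z_*(y)$, then $\Pr\{\hat K\ge\delta m\}\to1$ for some $\delta>0$.*

In case (b) the limiting probabilities sum to one. Thus $\Pr\{\hat K>K\}\to\psi_a(\alpha)$, and an overestimate is $m-O_P(1)$. In none of the three cases does the test exceed $K$ by just one or two components with nonvanishing probability.

The condition $z>z_*(y)$ says that $\alpha$ is below the critical level
$$\alpha_*(y)=\Pr\{\chi_1^2>z_*(y)\}.$$
This level decreases from 48.0% at $y=0$ to 24.8% at $y=1$.

#### 2.2.1. Limit of detection

Let $K$ be fixed and $p/n\to c\in(0,\infty)$, so that $y=\min(c,1/c)$. Suppose that the nonzero eigenvalues of $\mathbf M'\mathbf M/n$ converge to $\lambda_1\ge\dots\ge\lambda_K>0$. By [4], $\ell_j$ converges to $(\lambda_j+\sigma^2)(1+c\sigma^2/\lambda_j)$ if $\lambda_j>\lambda_{\rm crit}=\sigma^2\sqrt c$, and to $\sigma^2(1+\sqrt c)^2$ otherwise. The latter is also the limit of $\ell_{K+1}$. Inserting these limits into Theorem 2 gives the following.

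**Corollary 1.** *Let $\alpha<\alpha_*(y)$, and let $\lambda_F$ be the larger root of*
$$(\lambda+\sigma^2)\Big(1+\frac{c\sigma^2}{\lambda}\Big)=\frac{6z\max(1,c)}{3-y}\,\sigma^2 .$$
*Assume that no $\lambda_j$ equals $\lambda_F$, and let $K_F$ be the number that exceed it. Then $\Pr\{\hat K=K_F\}$ tends to one if $a\to\infty$, and to $1-\psi_a(\alpha)$ if $a$ is fixed.*

As Table 1 shows, the 5% test misses components well above the phase transition. On the other hand, $\lambda_F\downarrow\lambda_{\rm crit}$ as $\alpha\uparrow\alpha_*(y)$.

**Table 1.** Limits of detection in units of $\sigma^2$, and critical levels.

| $c$ | 1/4 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\lambda_{\rm crit}$ | 0.5 | 1 | 1.41 | 2 |
| $\lambda_F$ at $\alpha=0.05$ | 7.10 | 9.42 | 15.3 | 28.4 |
| $\alpha_*$ | 0.310 | 0.248 | 0.270 | 0.310 |

### 2.3. The true level for nearly square matrices

We use two known hard edge laws, from [2] and [12] respectively. With $I_j$ the modified Bessel functions, they read
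$$\Pr\{\xi_1^{(2)}>s^2\}=e^{-s^2/2-s}\big(I_0(2s)+I_1(2s)\big),\qquad \Pr\{\xi_1^{(3)}>s^2\}=e^{-s^2/2}\,\frac{I_1(2s)}{s}. \tag{2}$$

**Theorem 3.** *Fix $a\ge0$ and put $b=(a+1)/2$.*

*(i) As $\alpha\to0$ we have $\psi_a(\alpha)\sim C_a\alpha^{a+1}$, where*
$$C_a=\frac1{(a+1)!}\left(\frac{\pi^2(a+1)}{8(a+2)}\right)^{b}\mathbb E\big[(\xi_1^{(a+2)})^{b}\big].$$
*In particular,*
$$C_0=\frac\pi4\int_0^\infty e^{-s^2/2-s}\big(I_0(2s)+I_1(2s)\big)\,ds\approx1.435,\qquad C_1=\frac{\pi^2(e^2-1)}{24}.$$

*(ii) For all $\alpha\le1/4$ we have $\psi_0(\alpha)\ge1.3\,\alpha$. Moreover, $\psi_0(0.05)\ge0.071$.*

*(iii) Whenever $z>1$, we have $0<\psi_a(\alpha)<1$.*

At $\alpha=0.05$ the leading term in (i) is 7.2% for a square matrix. It falls to 0.66% if a single sample is discarded.

The first step of the test involves only the ratio of the two smallest eigenvalues. For complex data, the law of that ratio was studied in [3].

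### 2.4. The false alarms cannot be avoided

A cap on the reported rank removes these errors. In chemistry, however, the number of components may be close to the number of spectra. We show that every method that allows for this makes errors of the same order.

For a signal of rank $m-1$ with nonzero singular values $s_j$, define the total noise-to-signal ratio $\rho=\sum_j\sigma^2/s_j^2$. Say that a rank estimator *resolves* $\rho_0$ if it reports $m-1$ with probability at least $1/2$ for every such pair $(\mathbf M,\sigma)$ with $\rho\le\rho_0$.

**Theorem 4.** *Fix $a\ge0$. There is $c_a>0$ such that the following hold for every $m\ge2$.*

*(i) The F-test at nominal level $\alpha$ resolves $\rho_0=\alpha^2/(880(a+1))$.*

*(ii) Any estimator that resolves some $\rho_0\le1$ reports rank $m-1$ on pure noise, of any variance, with probability at least $c_a\rho_0^{(a+1)/2}$.*

For the value of $\rho_0$ in (i), the bound in (ii) is a constant times $\alpha^{a+1}$. By Theorems 2 and 3, the F-test attains this order as $m\to\infty$.

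## 3. Comparison with simulation results

We ran no new simulations. Table 2 compares Corollary 1 with the four real-valued settings of [13, Table 7]. There $\sigma=1$, $\alpha=0.05$ and $p=1024$, and each frequency is based on 1000 runs.

**Table 2.** Probability that the F-test reports the true rank.

| Setting | $c$ | $\lambda$ | $K_F$ | Limit | Observed |
|---|---|---|---|---|---|
| A1 | 4 | 200, 50 | 2 | 1 | 1 |
| A2 | 1 | 200, 50 | 2 | $1-\psi_0(0.05)\le0.929$ | 0.918 |
| B1 | 4 | 200, 50, 10, 5 | 2 | 0 | 0 |
| B2 | 1 | 200, 50, 10, 5 | 3 | 0 | 0 |

The extra samples in A2 are harmful because they make the matrix exactly square.

In B2 the third component is just above $\lambda_F=9.42$. This agrees with [13, Table 4], where the frequency of $\hat K=3$ rises slowly with $p$, from 0.319 to 0.779. The five rows of that table fall short of one by 0.076, 0.066, 0.087, 0.081 and 0.082, each with a standard error of about 0.009. By Theorem 2 the shortfall converges to $\psi_0(0.05)$, and it consists of outputs close to $p$. By Eq. (12) below, the single output $\hat K=p-1$ has limiting probability 0.072, to three decimals.

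## 4. Summary and discussion

For large matrices that are far from square, the parameter $\alpha$ of the F-test sets a detection threshold and does not measure an error probability. Under white Gaussian noise, its asymptotically best value is just below $\alpha_*(y)$, far above the customary 5% or 10%. For nearly square matrices, $\alpha$ also controls the probability of reporting almost full rank.

Theorem 1 applies to other rules that scan the whole spectrum. For example, with Eqs. (4) and (5) below it shows that $\max_{K<k<m}\ell_k/\ell_{k+1}\to1$ in probability if and only if $|n-p|\to\infty$. In our model, therefore, the bottom of the spectrum can disturb the eigenvalue ratio estimator of [1] only for nearly square data.

We have not treated the boundary case $\alpha=\alpha_*(y)$, nor noise that is heteroscedastic or non-Gaussian.

## Appendix A. The noise spectrum

In the appendices we take $n=N$ and $p=m$, transposing if necessary. We also take $\sigma=1$ unless stated otherwise.

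We first record three properties of $\nu$. For $\eta>0$, the Marchenko–Pastur equation says that $u(\eta)=\int\frac{\eta}{x+\eta}\,d\nu$ is the positive root of
$$u(u+a+\eta)=\eta m . \tag{3}$$
Hence $u(\eta)\le\sqrt{N\eta}$. Since $\nu[0,t]\le2u(t)$ and $\sqrt{Nx_-}\le a\le2\sqrt{Nx_-}$, we get
$$i+a\le4\sqrt{N\gamma(i)} . \tag{4}$$

Next let $q=1+\varepsilon$ with $0<\varepsilon\le1$, and suppose that $[t,qt]\subset[x_-,x_+]$. On the middle third of this interval, $x-x_-\ge\varepsilon t/3$ and $x_+-x\ge\varepsilon N/6$. So, for an absolute constant $c_0>0$,
$$\nu[t,qt]\ge c_0\varepsilon^2\sqrt{Nt}. \tag{5}$$

For pure noise the $x_i$ have joint density proportional to $\prod_i x_i^{(a-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$. For a function $v$ and a symmetric function $\Phi$, integration by parts gives
$$\mathbb E\Big[\Phi\Big(\sum_iv'(x_i)+\sum_i\Big(\frac{a-1}{2x_i}-\frac12\Big)v(x_i)+\sum_{i<j}\frac{v(x_i)-v(x_j)}{x_i-x_j}\Big)+\sum_iv(x_i)\,\partial_i\Phi\Big]=0, \tag{6}$$
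provided the boundary terms vanish. Using such loop equations to locate eigenvalues is an established method; see [6].

**Lemma 2.** *For pure noise, $U(\eta)=\sum_i\eta/(x_i+\eta)$ satisfies $\mathbb E\,(U(\eta)-u(\eta))^2\le10$ for all $m$, $a$ and $\eta>0$.*

**Proof.** Put $e_i=\eta/(x_i+\eta)$ and $\Delta=U-u$. Apply (6) with $v(x)=2\eta x/(x+\eta)$ and $\Phi=\Delta$. This gives
$$\mathbb E\Big[\Delta\Big(U(U+a+\eta)-\eta m-\sum_ie_i(1-e_i)\Big)\Big]=2\,\mathbb E\sum_ie_i^2(1-e_i).$$
By (3), $U(U+a+\eta)-\eta m=\Delta(U+u+a+\eta)$. Therefore
$$\mathbb E[\Delta^2(U+u)]\le\mathbb E[|\Delta|U]+2\,\mathbb EU\le\tfrac12\mathbb E[\Delta^2U]+\tfrac52\mathbb EU,$$
and so $\mathbb E[\Delta^2(U+u)]\le5\,\mathbb EU$.

Let $s^2=\mathbb E\Delta^2$. Since $U+u\ge(|\Delta|+u)/2$ and $\mathbb E|\Delta|^3\ge s^3$, the left side is at least $s^2(s+u)/2$. The right side is at most $5(s+u)$. □

**Lemma 3.** *For pure noise and fixed $q>1$, $\Pr\{x_1<x_-/q\}\to0$ as $a\to\infty$, uniformly in $m$.*

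**Proof.** Let $a\ge5$, $r=\lfloor\sqrt a\rfloor$ and $a'=a-2r>0$. Put $Q_k=\sum_ix_i^{-k}$. For $1\le k\le r$ let $\mu_k$ be the $L^{r/k}$ norm of $Q_k$, and let $\mu_0=m$.

Apply (6) with $v(x)=2x^{1-k}$ and $\Phi=Q_k^{r/k-1}$. Since $2r<a$, all terms are integrable and the boundary terms vanish. We obtain
$$\mathbb E\Big[\Phi\Big((a-k)Q_k-Q_{k-1}-\sum_{j=1}^{k-1}Q_jQ_{k-j}\Big)\Big]=2(r-k)\,\mathbb E\big[Q_k^{r/k-2}Q_{2k}\big].$$
Using $Q_{2k}\le Q_k^2$ and Hölder's inequality,
$$a'\mu_k\le\mu_{k-1}+\sum_{j=1}^{k-1}\mu_j\mu_{k-j}.$$

Let $\nu'$ and $x_-'$ be defined as $\nu$ and $x_-$, with the same $m$ and with $a'$ in place of $a$. Expanding (3) in powers of $\eta$ shows that the moments $\int x^{-k}d\nu'$ satisfy this recursion with equality. By induction they bound the $\mu_k$. Since $\int x^{-1}d\nu'=m/a'$ and $mx_-'\le a'^2$,
$$\mathbb EQ_r\le\frac m{a'}(x_-')^{1-r}\le a\,(x_-')^{-r}.$$
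Also $x_-'\ge(a'/a)^2x_-$. Markov's inequality now gives $\Pr\{x_1<x_-/q\}\le a\,(a/a')^{2r}q^{-r}$. This tends to zero, because $(a/a')^{2r}$ is bounded. □

**Proof of Theorem 1.**

*Step 1: a pure noise matrix.* Let $g_1\le\dots\le g_{m-K}$ be the squared singular values of an $(N-K)\times(m-K)$ Gaussian matrix, where $K\le m/L$. Fix $q=1+\varepsilon\le2$. We show that
$$q^{-3}\le g_i/\gamma(i)\le q^3\qquad\text{for all } i\le m-K\text{ with } i+a\ge L, \tag{7}$$
with probability tending to one as $L\to\infty$, uniformly in the dimensions. We may assume $N\ge L$, since otherwise no index qualifies.

Let $\varphi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,1]$ and zero on $[q,\infty)$. The functions $1/(x+\eta)$, with $\eta>0$ and $\eta\ne1$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure is determined by its Stieltjes transform. Approximate $(1+x)\varphi(x)$ by such functions and use partial fractions. For any $\delta>0$ this gives a finite sum with
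$$\Big|\varphi(x)-\sum_l c_l\frac{\eta_l}{x+\eta_l}\Big|\le\frac\delta{1+x}\qquad(x\ge0).$$
Form $U$ from the $g_j$. For every $t>0$ it follows that
$$\Big|\sum_j\varphi(g_j/t)-\int\varphi(x/t)\,d\nu\Big|\le2\delta u(t)+\delta|U(t)-u(t)|+\sum_l|c_l|\,|U(t\eta_l)-u(t\eta_l)|. \tag{8}$$

By (3), replacing $m$ by $m-K$ at fixed $a$ changes $u(\eta)$ by at most $(K/m)u(\eta)\le\sqrt{N\eta}/L$. By Lemma 2, for large $L$ the right side of (8) is thus at most $3\delta\sqrt{Nt}+B_t$, where $\mathbb EB_t^2\le C(\varepsilon,\delta)$.

Consider the grid of integer powers $t$ of $q$ with $\sqrt{Nt}\ge L/12$. Apply Chebyshev's inequality and sum the resulting geometric series. With probability $1-O(L^{-2})$, the left side of (8) is at most $4\delta\sqrt{Nt}$ at every grid point. We take $\delta=c_0\varepsilon^2/10$.

Two further events have probability tending to one:

- We have $g_{m-K}\le qx_+$. Indeed, the largest singular value exceeds $\sqrt N+\sqrt m+s$ with probability at most $e^{-s^2/2}$ [8].
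- If $a\ge L/6$, then $g_1\ge x_-/q$. This follows from Lemma 3, because the lower edge for the smaller matrix is at least $x_-$.

Work on these events. Let $i+a\ge L$ and $\gamma=\gamma(i)$. By (4), every integer power of $q$ above $\gamma/q^3$ is in the grid.

If $q\gamma>x_+$, then $g_i\le q^2\gamma$. Otherwise take a grid point $t\in[q\gamma,q^2\gamma)$. By (5),
$$\#\{j:g_j\le qt\}\ge\nu[0,t]-4\delta\sqrt{Nt}\ge i+(c_0\varepsilon^2-8\delta)\sqrt{N\gamma}\ge i,$$
so $g_i\le q^3\gamma$.

If $\gamma<qx_-$, then (4) gives $L\le6a$, so $g_i\ge x_-/q\ge\gamma/q^2$. Otherwise take a grid point $t\in(\gamma/q^3,\gamma/q^2]$. By (5),
$$\#\{j:g_j\le t\}\le\nu[0,\gamma/q]+4\delta\sqrt{Nt}\le i-(c_0\varepsilon^2-4\delta)\sqrt{N\gamma/q}<i,$$
so $g_i>\gamma/q^3$. This proves (7).

*Step 2: two classical comparisons.* The first is of the type used by Schott [18]. Rotate so that only the first $K$ columns of $\mathbf M$ can be nonzero. Let $\boldsymbol\Pi$ project onto the span of the first $K$ columns of $\mathbf Y$. The other columns are pure noise and are independent of $\boldsymbol\Pi$. So the nonzero singular values of $(\mathbf I-\boldsymbol\Pi)\mathbf Y$ are those of an $(N-K)\times(m-K)$ Gaussian matrix. Since $\boldsymbol\Pi\mathbf Y$ has rank $K$, Weyl's inequality gives
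$$x_i\le g_i\qquad(1\le i\le m-K). \tag{9}$$

The second is the argument of Perlman and Olkin [16]. Relative to pure noise, the singular values $s_i$ of $\mathbf Y$ have likelihood ratio proportional to $\mathbb E\exp(\sum_is_i\mathbf u_i'\mathbf M\mathbf v_i)$. The expectation is over independent uniform orthonormal frames $(\mathbf u_i)$ and $(\mathbf v_i)$. This function is even and convex in each $s_i$, hence nondecreasing for $s_i\ge0$.

The ordered eigenvalues of pure noise are *associated* [9], meaning that any two nondecreasing functions of them are nonnegatively correlated. Hence every increasing event for $(x_1,\dots,x_m)$ is at least as likely with the signal as without it.

*Step 3: conclusion.* The upper bounds in (i) follow from (7) and (9). The lower bounds form an increasing event, so they follow from (7) with $K=0$. In both cases we apply (7) with a smaller $\varepsilon$.

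For (ii), let $x_i^0$ be the pure noise eigenvalues. By Step 2,
$$\mathbb E\,|\arctan(mg_i)-\arctan(mx_i)|\le\mathbb E\arctan(mg_i)-\mathbb E\arctan(mx_i^0).$$
The right side tends to zero, since $mg_i$ and $mx_i^0$ both converge in law to $\xi_i$. Thus $(mx_i)$ has the same finite-dimensional limits as $(mg_i)$. □

## Appendix B. The limit law of the F-test

**Proof of Lemma 1.** Put $y=m/N$, $s_\pm=1\pm\sqrt y$, $\gamma=\gamma(t)=Ns^2$ and $\tau=s_-/s$. With $A=t\gamma/T(t)$, the quantity to be bounded is
$$\frac A6\Big(2+\frac a{t+a}\Big).$$

We have $A=\gamma\,\mathbb E[1/X]$, where $X$ has density proportional to $\sqrt{(x_+-x)(x-x_-)}$ on $[x_-,\gamma]$. Replacing $x_+$ by $\gamma$ multiplies this density by a nonincreasing function, and so can only increase $\mathbb E[1/X]$. For the resulting semicircle law, $\mathbb E[1/X]=4/(\sqrt\gamma+\sqrt{x_-})^2$. Hence $A\le4/(1+\tau)^2\le4$, which proves the first claim.

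Next,
$$\frac{m-t}N=\int_s^{s_+}\frac{\sqrt{(s_+^2-v^2)(v^2-s_-^2)}}{\pi v}\,dv\le\frac1\pi\int_s^{s_+}\sqrt{s_+^2-v^2}\,dv\le\frac{(s_+-s)s_+}4\le1-\frac s{s_+}.$$
The second inequality holds because a decreasing function has a smaller average on $[s,s_+]$ than on $[0,s_+]$. The third uses $s_+\le2$.

Thus $(t+a)/N\ge s/s_+$. Since $a/N=s_+s_-$, we get $a/(t+a)\le s_+^2\tau$. The quantity is therefore at most
$$\frac23\cdot\frac{2+s_+^2\tau}{(1+\tau)^2}.$$
As $s_+^2\le4$, this is nonincreasing in $\tau\ge0$. We have $\tau\ge s_-/s_+$, and at $\tau=s_-/s_+$ the expression equals $s_+^2(3-y)/6=z_*(y)$. Equality at $t=m$ follows from $T(m)=mN$ and $W(m)=m^2N(3-y)/6$. □

**Proof of Theorem 2.** Since $\gamma\le4N$ and $T(m)=mN$, Theorem 1(i) gives
$$\sum_{i\le m-K}x_i=mN(1+o_P(1)),\qquad x_{m-K}\le N\big((1+\sqrt y)^2+o_P(1)\big). \tag{10}$$
Assume first that $z>z_*(y)$. We divide the scan into three ranges.

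*The middle range.* Apply Theorem 1(i) with a small $\varepsilon'$ and the corresponding $L$. On the event in that theorem, for $4L<i\le m-K$,
$$\sum_{j<i}x_j\ge(1-\varepsilon')\big(T(i)-L\gamma(i)\big)\ge(1-\varepsilon')\Big(1-\frac{4L}i\Big)T(i),$$
where we used the first claim of Lemma 1. Also $\sum_{j<i}w_j\le W(i)$. The second claim of Lemma 1 then gives
$$R_i\le\frac{1+\varepsilon'}{(1-\varepsilon')(1-4L/i)}\,z_*(m/N).$$
For small $\varepsilon'$ and large $i$ and $m$, this is below $z\le f_{i-1}$. Hence
$$\lim_{L_1\to\infty}\limsup_{m\to\infty}\Pr\{R_i>f_{i-1}\text{ for some }L_1<i\le m-K\}=0 .$$

*The range $i\le L_1$.* Suppose $a\to\infty$. Then $\gamma(L_1)/\gamma(0)\to1$ by (5), since $\sqrt{Nx_-}\ge a/2$. So $x_{L_1}/x_1\to1$ in probability. Since $w_j\le(j/i)w_i$ for $j<i$, we have $\sum_{j<i}w_j\le(i-1)w_i/2$. It follows that $R_i\le\frac12+o_P(1)$. As $z>1/2$, the probability of stopping in this range tends to zero.

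Suppose instead that $a$ is fixed. The vector $(\xi_1,\dots,\xi_i)$ has a density, so by Theorem 1(ii) the probability of stopping at step $i$ tends to $\Pr\{J=i\}$.

Combining the two ranges, $\Pr\{\hat K>K\}$ tends to zero in case (a) and to $\psi_a(\alpha)$ in case (b).

*The range $i>m-K$.* Uniformly in this range, $f_{i-1}\to z$ and
$$\frac1{w_i}\sum_{j<i}w_j=\frac{m(3-y)}6(1+o(1))=\frac{mz}\theta(1+o(1)).$$
The assumption $z>z_*(y)$ means that $\theta>(1+\sqrt y)^2$. We may decrease $\varepsilon$ so that $\theta-\varepsilon>(1+\sqrt y)^2$. By (10), $H(\theta-\varepsilon)\le K$ with probability tending to one.

For all $k$ with $H(\theta-\varepsilon)<k\le K$, Eq. (10) gives $F_k\le z(1-\varepsilon/\theta)+o_P(1)$, uniformly in $k$. The test does not stop at these $k$.

If $k=H(\theta+\varepsilon)$ is positive, the sum of the $x_j$ in the denominator of $F_k$ is at most $mN(1+o_P(1))+K(\theta+\varepsilon)N$. Hence $F_k\ge z(1+\varepsilon/\theta)-o_P(1)$, and the test stops at this $k$ if it has not stopped before.

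So $E$ and $\{\hat K\le K\}$ differ by an event of vanishing probability. This proves (a) and (b).

For (c), fix a small $\varepsilon'>0$ and let $i=\lfloor(1-\delta)m\rfloor$. If $\delta$ is small enough, (5) gives $\gamma(i)\ge x_+/(1+\varepsilon')$ for large $m$. Also $\sum_{j<i}w_j\ge W(i-1)\ge(1-2\delta)^3W(m)$ and $w_i\le mN$. By Theorem 1(i) and (10),
$$R_i\ge\frac{(1-2\delta)^3}{1+\varepsilon'}\,z_*(y)-o_P(1).$$
For small $\varepsilon'$ and $\delta$ the constant exceeds $z=\lim f_{i-1}$. With probability tending to one the test stops by step $i$, and then $\hat K\ge\delta m$. □

## Appendix C. Analysis of the hard edge

In this appendix $a$ is fixed, and $C,c$ denote positive constants that may depend on $a$.

The normalizing integral for the ordered pure noise eigenvalues is $2^{m(m+a)/2}\pi^{-m/2}\prod_{j=1}^m\Gamma(\frac j2)\Gamma(\frac{a+j}2)$ [12]. Separate the $d$ smallest eigenvalues $t_1<\dots<t_d$ from the others, denoted $x'_j$. Their joint law is
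$$\kappa_{m,d}\prod_{i\le d}t_i^{(a-1)/2}e^{-t_i/2}\prod_{i<l\le d}(t_l-t_i)\prod_{i,j}\Big(1-\frac{t_i}{x_j'}\Big)_+\,dt\;P'(dx'), \tag{11}$$
where $P'$ is the pure noise law with $(m-d,\,a+2d)$ in place of $(m,a)$. The constant $\kappa_{m,d}$ is a ratio of two normalizing integrals. With $D=d(d+a)/2$,
$$m^{-D}\kappa_{m,d}\to\kappa_d=\frac{4^{-D}\pi^{d/2}}{\prod_{j=1}^{2d}\Gamma(\frac{a+j}2)}.$$
For $d=1$, the duplication formula gives $\kappa_1/b=1/(a+1)!$, where $b=(a+1)/2$. The inverse Wishart mean is then $\mathbb E'\sum_j1/x_j'=(m-1)/(a+1)$.

**Lemma 4.** *For all $d\ge1$,*
$$\Pr\{\xi_d\le t\}\le(Ct/d^2)^{d(d+a)/2}\quad(t>0),\qquad\Pr\{\xi_d>t\}\le Ce^{-ct}\quad(t\ge Cd^2).$$

**Proof.** In (11), bound the exponentials and the last product by one, and each difference $t_l-t_i$ by $t/m$. Integrating and letting $m\to\infty$ gives $\Pr\{\xi_d\le t\}\le2^d\kappa_dt^D$. By Stirling's formula, $\log\kappa_d=-2D\log d+O(d^2)$. This proves the first bound.

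Szarek [19] proved that, for $j\le m/2$, the $j$th smallest singular value of an $m\times m$ Gaussian matrix exceeds $Cj/\sqrt m$ with probability at most $Ce^{-cj^2}$. Adding $a$ rows shifts the index by at most $a$, by interlacing. Hence $\Pr\{\xi_j>Cj^2\}\le Ce^{-cj^2}$. For the second bound, choose $j\ge d$ of order $\sqrt t$. □

**Proof of Theorem 3.**

*The first step of the test.* Since $f_1=\cot^2(\pi\alpha/2)$, the event $J=2$ is $\xi_1<h\xi_2$, where
$$h=\frac{a+1}{2(a+2)}\tan^2\frac{\pi\alpha}2 .$$
Let $\xi'$ have the law of $\xi_1^{(a+2)}$ and be independent of $\xi_1$. By Lemma 4 it has all positive moments. We claim that
$$h^b\,\mathbb E\xi'^{\,b}-\frac b{b+1}h^{b+1}\,\mathbb E\xi'^{\,b+1}\ \le\ (a+1)!\,\Pr\{J=2\}\ \le\ h^b\,\mathbb E\xi'^{\,b}. \tag{12}$$

Use (11) with $d=1$. For any $B>0$,
$$\Pr\{x_1<hx_2,\ mx_2\le B\}\le\frac{\kappa_{m,1}}b\,\mathbb E'\big[(hx_1')^b;\ mx_1'\le B\big].$$
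Letting $m\to\infty$ and then $B\to\infty$ gives the upper bound.

For the lower bound, note that $\prod_j(1-t/x_j')_+$ and the indicator of $hx_1'>t$ are both nondecreasing in $x'$. Association under $P'$ therefore gives $\Pr\{J=2\}\ge\Pr\{\xi_1<h\xi'\}$ in the limit. Moreover,
$$\mathbb E'\Big[e^{-t/2}\prod_j(1-t/x_j')_+\Big]\ge1-\frac t2-t\,\mathbb E'\sum_j\frac1{x_j'}\ge1-mt .$$
Hence $\Pr\{\xi_1<s\}\ge\kappa_1\int_0^st^{b-1}(1-t)\,dt$. Putting $s=h\xi'$ and averaging completes the proof of (12).

*Part (i).* By (12), $\Pr\{J=2\}\sim C_a\alpha^{a+1}$. It remains to show that
$$\sum_{d\ge2}\Pr\{R_{d+1}(\xi)>f_d\}=o(\alpha^{a+1}).$$
As $\alpha\to0$, all the $f_d\ge z$ are large. For $f_d\ge1$,
$$\alpha\ge\Pr\{\chi_1^2>1\}\Pr\{\chi_d^2<d/f_d\}\ge\Pr\{\chi_1^2>1\}\,f_d^{-d/2}\Pr\{\chi_d^2<d\}\ge\tfrac17f_d^{-d/2}. \tag{13}$$

Fix $d\ge2$ and let $\Lambda=\log^2(1/\alpha)$. If $R_{d+1}(\xi)>f_d$, then either $\xi_{d+1}>\Lambda$ or $\xi_d<d\Lambda/f_d$. By Lemma 4 and (13), this has probability $O(e^{-c\Lambda}+\Lambda^D\alpha^{d+a})=o(\alpha^{a+1})$.

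For large $d$ we use the bound $R_{d+1}(\xi)\le\xi_{d+1}/\xi_{\lceil d/2\rceil}$, which follows from $\sum_{j\le d}w_j\le dw_{d+1}/2$. If this ratio exceeds $f_d$, then either $\xi_{d+1}>d^2\sqrt{f_d}$ or $\xi_{\lceil d/2\rceil}<d^2/\sqrt{f_d}$. For small $\alpha$, uniformly in $d$, the probability is at most
$$Ce^{-cd^2\sqrt{f_d}}+\big(C/\sqrt{f_d}\big)^{d^2/8}\le2f_d^{-d^2/32}\le2(7\alpha)^{d/16}.$$
The sum over $d\ge16(a+2)$ is $O(\alpha^{a+2})$. This proves the asymptotic formula. The values of $C_0$ and $C_1$ follow from (2). For $C_1$, termwise integration gives $\mathbb E\xi_1^{(3)}=e^2-1$.

*Part (ii).* Let $a=0$, $\tau=\frac12\tan(\pi\alpha/2)$ and $S=\sqrt{\xi'}$. By (12),
$$\psi_0(\alpha)\ge\tau\,\mathbb ES-\tfrac13\tau^3\,\mathbb ES^3 .$$
Numerical integration of (2) gives $\mathbb ES\approx1.827$ and $\mathbb ES^3\approx9.39$. We use only $\mathbb ES>1.82$ and $\mathbb ES^3<9.5$. For $\alpha\le1/4$ we have $\pi\alpha/4\le\tau\le0.208$, so $\psi_0(\alpha)\ge1.68\,\tau\ge1.3\,\alpha$. For $\alpha=0.05$ we have $\tau=0.03935\ldots$, which gives the second bound.

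*Part (iii).* Positivity follows from (i), since $\psi_a$ is nondecreasing in $\alpha$.

To show that $\psi_a(\alpha)<1$, choose $\varepsilon\in(0,1/3)$ with $(1+\varepsilon)/(1-3\varepsilon)<z$. For pure noise put $r_i=4mx_i/(\pi^2w_i)$. The density of $\nu$ gives $\lim_{i\to\infty}\lim_{m\to\infty}m\gamma(i)/w_i=\pi^2/4$. By Theorem 1(i) and (4), there is an $L$ with the following property. For every $L_2>L$ and all large $m$, with probability at least $1/2$,
$$|r_i-1|\le\varepsilon\quad(L<i\le L_2),\qquad\sum_{j>L}1/x_j\le Cm .$$

Condition on such values of $x_{L+1},\dots,x_m$. The conditional density of $(mx_1,\dots,mx_L)$ is given, up to normalization, by (11) with $d=L$. It is supported in a bounded set, and its exponential factors and last product are at most one.

Consider the region where $1-3\varepsilon\le r_i\le1-2\varepsilon$ for all $i\le L$. There $x_i/x_j\le(1-2\varepsilon)/(1-\varepsilon)$ for $i\le L<j$, and the sum of all these ratios is bounded. The exponential factors and the last product are therefore bounded below on this region. So its conditional probability is at least some $c'>0$ that does not depend on $m$ or $L_2$.

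In this region $R_i\le(1+\varepsilon)/(1-3\varepsilon)<z$ for all $i\le L_2$. Thus $\Pr\{J>L_2\}\ge c'/2$ for every $L_2$. □

**Proof of Theorem 4.**

*Part (i).* After rotations, the upper left block of $\mathbf Y$ of order $m-1$ is $\mathbf A=\mathbf D+\mathbf Z_1$, where $\mathbf D=\operatorname{diag}(s_j)$ and $\mathbf Z_1$ is Gaussian. By interlacing,
$$x_2\ge\|\mathbf A^{-1}\|^{-2}\ge(\det\mathbf A)^2/\|\operatorname{adj}\mathbf A\|_F^2 .$$

Distinct principal minors of $\mathbf Z_1$ are orthogonal in $L^2$, and those of order $k$ have second moment $k!$. Expanding the determinant in these minors gives
$$\phi(t):=\frac{\mathbb E\det(\mathbf D+\sqrt t\,\mathbf Z_1)^2}{(\det\mathbf D)^2}=\sum_{k\ge0}k!\,\mathsf e_k\,t^k,$$
where $\mathsf e_k$ is the $k$th elementary symmetric function of the $s_j^{-2}$. Note that $k!\,\mathsf e_k\le\rho^k$. So $\det\mathbf A/\det\mathbf D$ has mean one and variance at most $\rho/(1-\rho)$.

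The determinant is a harmonic function of the entries, and its gradient is the matrix of cofactors. The heat equation therefore gives
$$\frac{\mathbb E\|\operatorname{adj}\mathbf A\|_F^2}{(\det\mathbf D)^2}=\phi'(1)\le\frac\rho{(1-\rho)^2}.$$

Let $\rho\le1/880$. By the inequalities of Chebyshev and Markov, with probability at least 0.8 we have both $\det\mathbf A\ge\frac12\det\mathbf D$ and $\|\operatorname{adj}\mathbf A\|_F^2\le11\rho(\det\mathbf D)^2$. Then $x_2\ge1/(44\rho)$.

By (9) with $K=m-1$, $x_1$ is at most a $\chi^2_{a+1}$ variable. So $x_1\le10(a+1)$ with probability at least 0.9. For $\rho\le\rho_0$ we conclude that, with probability at least 0.7,
$$x_1/x_2\le440(a+1)\rho\le\alpha^2/2<h .$$
On this event the test stops at its first step and reports $m-1$.

*Part (ii).* Let $\sigma^2=\rho_0/(4m)$, and let $\mathbf G$ and $\mathbf Z$ be independent Gaussian matrices. Then $\mathbf G+\sigma\mathbf Z$ is pure noise. Write $\mathbf G=\mathbf M+\mathbf E$, where $\mathbf M$ is the best approximation to $\mathbf G$ of rank $m-1$. Let $x_i$ now denote the squared singular values of $\mathbf G$, and consider the event
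$$\mathcal B=\Big\{x_1\le\sigma^2,\ \sum_{j\ge2}1/x_j\le2m\Big\}.$$

Fix $\mathbf G\in\mathcal B$. The pair $(\mathbf M,\sigma)$ has $\rho\le\rho_0$, so on the data $\mathbf M+\sigma\mathbf Z$ the estimator reports $m-1$ with probability at least $1/2$. Also $\|\mathbf E\|_F\le\sigma$. By the Neyman–Pearson lemma, on the data $\mathbf G+\sigma\mathbf Z$ it reports $m-1$ with probability at least $\Pr\{\mathcal N(0,1)>1\}$.

To bound $\Pr(\mathcal B)$, use (11) with $d=1$. By Markov's inequality, $\sum_j1/x_j'\le2m$ with $P'$-probability at least $1/2$. On that event, for $t\le\sigma^2$,
$$e^{-t/2}\prod_j(1-t/x_j')_+\ge1-\sigma^2(2m+\tfrac12)\ge\tfrac14 .$$
Hence $\Pr(\mathcal B)\ge\kappa_{m,1}\sigma^{2b}/(8b)\ge c\rho_0^b$, because $m^{-b}\kappa_{m,1}$ is positive and has a positive limit.

Finally, $\rho$ is unchanged when $\mathbf M$ and $\sigma$ are rescaled together. The argument therefore applies to pure noise of any variance. □
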